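# A characterization of elliptical distributions by the stochastic optimality of principal subspaces in all linear coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The principal subspaces of a centered elliptical random element of a Hilbert space are known to be optimal in the stochastic order, and hence for every monotone loss at once. We prove a converse. Let the support of $X$ span a space of dimension $d\le\infty$, and fix one integer $q$ with $2\le q<d$. If every invertible linear image of $X$ has a $q$-dimensional subspace on which its projection is stochastically longest, then $X$, multiplied by an independent random sign, is elliptical. No moment, density or symmetry assumption is made. It is even enough that two explicit robust criteria select a common subspace in every nondegenerate $(q+1)$-dimensional image. For $q=1$ the corresponding property characterizes the larger class of pseudo-isotropic laws. We also prove the converse for stochastically smallest residuals when $1\le q\le d-2$, assuming either first moments or bivariate marginal densities that are continuous at the origin.

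*Key words:* Characterization, Elliptical distributions, Functional data analysis, Robust principal components, Stochastic order

*AMS Subject Classification:* 62H25, 62H05, 60E15

## 1. Introduction

Principal components have two classical definitions. Pearson (1901) looked for the subspace closest to the data, and Hotelling (1933) for the subspace on which the data are most spread out. When size is measured by a mean square, the two definitions agree. Robust methods replace the mean square by a bounded loss or a robust scale, as in Maronna (2005) for multivariate data and in Bali *et al.* (2011) and Boente and Salibián-Barrera (2015) for functional data. The resulting subspace may then depend on the loss, even at the population level, so that different methods need not estimate the same object.

Elliptical distributions are the standard way around this difficulty. Extending a multivariate result of Boente (1983), Boente, Salibián Barrera and Tyler (2014) proved that the span of the first $q$ eigenfunctions of the scatter operator makes the projection of an elliptical element stochastically longest and its residual stochastically shortest. All monotone losses therefore share one target, whether or not moments exist. They also showed that the elliptical laws of infinite rank are exactly the scale mixtures of Gaussian laws. Ellipticity remains the working assumption in recent proposals, such as that of Virta *et al.* (2025).

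Since this model is so narrow for functional data, one would like to know whether a wider one has the same property. The inner product used for a set of curves is to some extent a convention, as are the units of multivariate data. It is thus reasonable to ask that the property survive linear transformations, as it does for elliptical laws. The question is also tied to a problem left open by Boente *et al.* (2014). Following the comparison of scatter matrices in Tyler *et al.* (2009), they suggested detecting departures from ellipticity through disagreement between estimates of the principal components. Such a diagnostic can detect all departures only if agreement forces ellipticity.

We are not aware of an earlier converse to their optimality results. The closest work characterizes elliptical laws by the linearity of regression; see Vershik (1964), Hardin (1982) and Eaton (1986). Those results assume at least a finite mean, and they start from a hypothesis on conditional expectations. Here the hypothesis only says that an optimal subspace exists, and nothing is assumed about how it varies with the coordinates. Moreover, without a mean the criteria being optimized need not be differentiable.

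In Section 2 we define the optimality properties and treat $q=1$. A stochastically longest one-dimensional projection exists in all coordinates exactly when the absolute values of all projections agree in law up to scale. Section 3.1 contains the main result. If the support of $X$ spans $d$ dimensions, then Hotelling's property in all coordinates, for a single $q$ with $2\le q<d$, forces the sign-symmetrization of $X$ to be elliptical. No regularity is assumed. Section 3.2 gives the same conclusion from Pearson's property for $1\le q\le d-2$, under either a first moment or a density condition. Section 4 discusses diagnostics and shows that, under an exponential moment condition, a single random three-dimensional image reveals the failure of optimality. Two auxiliary results and one proof are given in the Appendix. Throughout, the center is taken to be known and equal to zero.

## 2. Elliptical distributions and optimal subspaces over Hilbert spaces

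Let $X$ be a random element of a real separable Hilbert space $\mathcal H$, and write $X_a=\langle a,X\rangle$. Let $\mathcal H_X$ be the closed linear span of the support of $X$, and let $d=\dim\mathcal H_X$. A random vector in $\mathbb R^n$ is called *full* if $d=n$. We write $\sim$ for equality in law, $\le_s$ for the stochastic order, $|\cdot|$ for the Euclidean norm, and $\pi(x,\mathcal L)$ for the orthogonal projection of $x$ on $\mathcal L$. Put $X^s=\varepsilon X$, where $\varepsilon$ is a symmetric random sign independent of $X$.

**Definition 2.1.** *The element $X$ is pseudo-isotropic if there are a random variable $\eta\ge0$ and a function $c\ge0$ such that $|X_a|\sim c(a)\eta$ for all $a\in\mathcal H$. It is elliptical if, in addition, $X\sim-X$ and $c(a)^2=\langle a,\Gamma a\rangle$ for a compact, self-adjoint, positive semi-definite operator $\Gamma$.*

The second notion is the centered case of the definition of Bali and Boente (2009). For symmetric laws, the first goes back to Eaton (1981); see also Misiewicz (1996) and Koldobsky (2009). If $X$ is pseudo-isotropic and not almost surely zero, then $c$ is weakly sequentially continuous, because $X_{a_m}\to X_a$ whenever $a_m\to a$ weakly.

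**Definition 2.2.** *A $q$-dimensional subspace $\mathcal L$ is projection-optimal for $Z$ if $\|\pi(Z,\mathcal L')\|\le_s\|\pi(Z,\mathcal L)\|$ for all $q$-dimensional $\mathcal L'$. It is residual-optimal if $\|Z-\pi(Z,\mathcal L)\|\le_s\|Z-\pi(Z,\mathcal L')\|$ for all such $\mathcal L'$. We say that $X$ has property $(H_q)$, respectively $(P_q)$, if $AX$ has a projection-optimal, respectively residual-optimal, subspace of dimension $q$ for every bounded invertible operator $A$ on $\mathcal H$.*

These properties do not see signs, so they can only restrict the law of $X^s$. For symmetric $X$, this is the law of $X$.

If $X^s$ is elliptical, both properties hold for every $q$, by Section 3.1 of Boente *et al.* (2014) applied to $AX^s$. The eigenvalue gap assumed in their Propositions 3.1 and 3.2 plays no role in the proofs. The next two lemmas reduce the converse to finite dimensions.

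**Lemma 2.1.** *If $X$ has $(H_q)$ or $(P_q)$, then so does $TX$ for every bounded linear $T:\mathcal H\to\mathbb R^n$ with $q<n\le d$.*

PROOF. Since $T$ is arbitrary, it suffices to find an optimal subspace for $TX$ itself. Identify $\mathbb R^n$ with a subspace of $\mathcal H$. For small $\delta>0$ the operator $T+\delta I$ is invertible. Let $\mathcal L_\delta$ be optimal for $(T+\delta I)X$.

Along a sequence $\delta\to0$, orthonormal bases of $\mathcal L_\delta$ converge weakly to vectors $v_1,\dots,v_q$. The operator $P=\sum v_i\otimes v_i$ satisfies $0\le P\le I$ and has rank at most $q$. Its compression to $\mathbb R^n$ is therefore dominated by the projection on some $q$-dimensional $\mathcal L\subset\mathbb R^n$. For every $x$,
$$\|\pi((T+\delta I)x,\mathcal L_\delta)\|^2\to\langle PTx,Tx\rangle\le\|\pi(Tx,\mathcal L)\|^2 .$$
The stochastic order is preserved under convergence in law, so $\mathcal L$ is optimal for $TX$ in the same sense. □

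**Lemma 2.2.** *Let $d\ge2$. If $(X^s_a,X^s_b)$ is elliptical for a dense set of pairs $(a,b)\in\mathcal H_X^2$, then $X^s$ is elliptical.*

PROOF. Let $(a_m,b_m)$ be such pairs, converging to $(a,b)$ with $a\neq0$. There are nonnegative quadratic forms $\gamma_m$ on $\mathbb R^2$ with
$$|X_{sa_m+tb_m}|\sim\gamma_m(s,t)^{1/2}|X_{a_m}|.$$
Since $X_a$ is not almost surely zero, the $\gamma_m$ are bounded, and a limit point gives the same relation for $(a,b)$.

Hence $X$ is pseudo-isotropic and $c^2$ is quadratic on every plane. By the parallelogram law, $c^2$ is a quadratic form on $\mathcal H$. Being weakly sequentially continuous, it is given by a compact operator. □

In $\mathbb R^n$ it is convenient to use matrices. If $O$ is an $n\times r$ matrix with orthonormal columns, then $O^{T}AX=B^{T}X$, where $B=A^{T}O$. As $O$ varies, $B$ ranges over
$$\mathcal S_K=\{B\in\mathbb R^{n\times r}:B^{T}KB=I_r\},\qquad K=(A^{T}A)^{-1}.$$
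Thus $(H_r)$ says that $|B^TX|$ has a stochastic maximum on $\mathcal S_K$ for every positive definite $K$, and $(P_{n-r})$ says that it has a stochastic minimum. We will also use the following fact:
$$X\text{ full and }\{|B_m^TX|\}\text{ tight}\ \Longrightarrow\ \{B_m\}\text{ bounded}.\tag{1}$$
Indeed, if $\|B_m\|\to\infty$ and $B_m/\|B_m\|\to B$, then $|B_m^TX|\to\infty$ on the event $B^TX\ne0$, which has positive probability.

**Proposition 2.1.** *Let $d\ge2$. Then $X$ has $(H_1)$ if and only if it is pseudo-isotropic.*

PROOF. If $X$ is pseudo-isotropic, then $c(A^*v)$ attains its maximum on the unit ball, and a maximizer spans a projection-optimal line for $AX$.

For the converse, Lemma 2.1 allows us to assume that $X$ is full in $\mathbb R^2$. For $0<\alpha<1$ consider the quantile
$$c_\alpha(a)=\sup\{t\ge0:\mathbb P(|X_a|\ge t)\ge\alpha\}.$$
It is homogeneous and upper semicontinuous in $a$. By $(H_1)$, the maximum
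$$N_\alpha(K)=\max\{c_\alpha(a)^2: a^TKa=1\}$$
is attained at a point $a(K)$ that does not depend on $\alpha$.

Suppose $c_\alpha\not\equiv0$. Then $\log N_\alpha$ is locally Lipschitz, and
$$\log N_\alpha(K')\ge\log N_\alpha(K)-\log\big(a(K)^TK'a(K)\big),$$
with equality at $K'=K$. So the gradient of $\log N_\alpha$ equals $-a(K)a(K)^T$ wherever it exists. This does not depend on $\alpha$, and therefore the nonzero functions $N_\alpha$ are proportional to each other.

For a unit vector $a$, upper semicontinuity gives $N_\alpha\big(aa^T+m(I-aa^T)\big)\to c_\alpha(a)^2$ as $m\to\infty$. Hence $c_\alpha(a)=\kappa_\alpha c(a)$ for a single function $c$, which is pseudo-isotropy. □

**Remark 2.1.** A vector of independent symmetric $\alpha$-stable variables with $\alpha<2$ is pseudo-isotropic but not elliptical. In $\mathbb R^d$ it has $(H_1)$. It also has $(P_{d-1})$, because the distance to a hyperplane is the length of a one-dimensional projection. For $q\ge d$ both properties are trivial. The ranges of $q$ in Section 3 thus cannot be enlarged.

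## 3. Characterizations through the optimality of principal components

### 3.1. Stochastically longest projections

For a full random vector $Z$, consider the criteria
$$\mathbb E\left[\log\frac{|\pi(Z,\mathcal L)|}{|Z|}\,\Big|\,Z\ne0\right]\qquad\text{and}\qquad\mathbb E\left[1-e^{-|\pi(Z,\mathcal L)|^2}\right].\tag{2}$$
The first takes values in $[-\infty,0]$ and depends only on the spatial sign of $Z$. The second is bounded. Neither requires moments.

**Theorem 3.1.** *Let $X$ be any random element of $\mathcal H$, and let $q$ be an integer with $2\le q<d$. The following are equivalent.*

*(a) $X^s$ is elliptical.*

*(b) $X$ has $(H_q)$.*

*(c) For every bounded linear $T:\mathcal H\to\mathbb R^{q+1}$ such that $Z=TX$ is full, the two criteria (2) have a common maximizer among subspaces of dimension $q$.*

The proof rests on three lemmas. The first shows that almost every hyperplane is optimal in suitable coordinates, which yields first-order conditions. The second deduces that the regression of $X^s$ on almost every $q$-dimensional marginal is linear. The third turns linear regression into exact reflection symmetries.

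In these lemmas $r\ge2$, $n=r+1$, and $X$ is full in $\mathbb R^n$ with $\mathbb P(X=0)=0$. For $B\in\mathbb R^{n\times r}$ put
$$\Phi(B)=\mathbb E\log\frac{|B^TX|}{|X|},\qquad\Lambda(B)=\mathbb E\big[1-e^{-|B^TX|^2}\big],\qquad \mathcal I(B)=\mathbb E\frac{|X|}{|B^TX|}.$$

Since $r\ge2$, the function $1/|y|$ is locally integrable on $\mathbb R^r$, and $\log|y|$ is subharmonic. By Fubini's theorem and Fatou's lemma, $\mathcal I$ is locally integrable, while $\Phi$ is locally integrable, upper semicontinuous and subharmonic on $\mathbb R^{n\times r}$. The weak derivative of $\Phi$ in the direction $H$ is $\mathbb E[Y^TH^TX/|Y|^2]$, where $Y=B^TX$. By Proposition A.1 in the Appendix, almost every $B$ satisfies
$$\Phi(B+H)\le\Phi(B)+\mathbb E\big[Y^TH^TX/|Y|^2\big]+O(\|H\|^2)\qquad\text{as }H\to0.\tag{3}$$
Finally, let $w_0(t)=1/t$ and $w_1(t)=e^{-t}$.

**Lemma 3.1.** *Suppose that $\Phi$ and $\Lambda$ have a common maximizer on $\mathcal S_K$ for every positive definite $K$. Then for almost every $B$ we have $\mathcal I(B)<\infty$, and there is $u\ne0$ such that*
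$$\mathbb E\big[w_i(|B^TX|^2)\,X_u\,B^TX\big]=0,\qquad i=0,1.\tag{4}$$

PROOF. Fix $B$ of rank $r$ satisfying (3) and $\mathcal I(B)<\infty$. Let
$$Y=B^TX,\qquad S=\mathbb E[YY^T/|Y|^2],\qquad C=S^{-1}\mathbb E[YX^T/|Y|^2].$$
The matrix $S$ is positive definite because $Y$ is full, and $CB=I_r$. Let $u$ span the kernel of $C$. Then (4) holds for $i=0$, and (3) gives
$$\Phi(B+uv^T)\le\Phi(B)+O(|v|^2),\qquad v\in\mathbb R^r,\ v\to0.\tag{5}$$

Choose $\nu$ with $\nu^TB=0$ and $\nu^Tu=1$, so that $BC+u\nu^T=I_n$. Let $K_m=C^TC+m\nu\nu^T$, and note that $B\in\mathcal S_{K_m}$. Let $B_m$ be a common maximizer on $\mathcal S_{K_m}$. We claim that, for some $m$, it equals $B$ times an orthogonal matrix.

Write $B_m=BM_m+uz_m^T$. The constraint reads $M_m^TM_m+mz_mz_m^T=I_r$. Hence $z_m\to0$ and, along a subsequence, $M_m\to M$ for a contraction $M$. Upper semicontinuity gives $\Phi(BM)\ge\Phi(B)>-\infty$, so $|M^TY|=|Y|$ almost surely. As $Y$ is full, $M$ is orthogonal.

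For large $m$ in the subsequence we may therefore write
$$B_m=(B+uv_m^T)M_m,\qquad M_mM_m^T=(I_r+mv_mv_m^T)^{-1},\qquad m|v_m|^2\to0.$$
With $Y_m=Y+X_uv_m$, this gives
$$|B_m^TX|^2=|Y_m|^2-\frac{m\,(v_m^TY_m)^2}{1+m|v_m|^2}.$$
Using $\log(1-x)\le-x$ and (5), we obtain
$$0\le\Phi(B_m)-\Phi(B)\le O(|v_m|^2)-\frac{m}{2(1+m|v_m|^2)}\;v_m^T\,\mathbb E\!\left[\frac{Y_mY_m^T}{|Y_m|^2}\right]v_m .$$
The last expectation tends to $S$. So $v_m=0$ for large $m$ in the subsequence, which proves the claim.

Thus $B$ also maximizes $\Lambda$ on $\mathcal S_{K_m}$. There is a constant $\kappa$ such that $|e^{-|y+h|^2}-e^{-|y|^2}|\le\kappa|h|/|y|$ for all $y\ne0$ and all $h$. Since $\mathcal I(B)<\infty$, dominated convergence shows that $\Lambda$ is differentiable at $B$. The directions $uv^T$ are tangent to $\mathcal S_{K_m}$ at $B$, because $B^TK_mu=0$. The vanishing of the derivative in these directions is (4) for $i=1$. □

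So far, $u$ may depend on the matrix $B$ and not only on its range. The next lemma removes this dependence.

**Lemma 3.2.** *Suppose that the conclusion of Lemma 3.1 holds. Then for almost every hyperplane $E\subset\mathbb R^n$ there is $u\notin E$ with the following property. For every $B$ with range $E$, (4) holds and*
$$\mathbb E\big[X_u\nabla F(B^TX)\big]=0\qquad\text{for all even }F\in C_c^\infty(\mathbb R^r\setminus\{0\}).\tag{6}$$

PROOF. For almost every $B$, the conclusion of Lemma 3.1 holds at $BM$ for all $M$ in a countable dense set of invertible matrices. Fix such a $B$, of rank $r$, and a vector $u_0$ outside its range. Put $Y=B^TX$ and $W=X_{u_0}$, so that $\mathbb E[|W|/|Y|]<\infty$. For positive definite $Q$ define
$$S_i(Q)=\mathbb E[w_i(Y^TQY)\,YY^T],\qquad b_i(Q)=\mathbb E[w_i(Y^TQY)\,WY].$$
These functions are smooth, because all $Q$-derivatives of the integrands are locally dominated by multiples of $1+|W|/|Y|$. Both $S_i$ are positive definite.

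The function $\beta=S_0^{-1}b_0$ is smooth and homogeneous of degree zero. If (4) holds at $BM$ and $Q=MM^T$, then the equation for $i=0$ forces $u$ to be proportional to $u_0-B\beta(Q)$. By continuity, for all $Q$,
$$\mathbb E\big[w_i(Y^TQY)\,(W-\beta(Q)^TY)\,Y\big]=0,\qquad i=0,1.\tag{7}$$
We will show that $\beta$ is constant. Let $\partial_{yz}$ denote differentiation in $Q$ in the direction $(yz^T+zy^T)/2$.

*Step 1: the eigenvalues of $S_0^{-1}S_1$ are simple for a dense set of $Q$.*

Suppose there is a multiple eigenvalue throughout some open set, and work near a point of that set where the number of distinct eigenvalues is largest. There we have a smooth eigenvalue $\kappa(Q)>0$ whose eigenspace $V(Q)$ is smooth and has dimension at least two. Consider the symmetric four-linear form
$$\rho(x,v,y,z)=\mathbb E\big[(w_1'-\kappa w_0')(Y^TQY)\,(x^TY)(v^TY)(y^TY)(z^TY)\big].$$
For a smooth section $v$ of $V$, differentiating $(S_1-\kappa S_0)v=0$ gives
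$$x^T(S_1-\kappa S_0)\,\partial_{yz}v+\rho(x,v,y,z)=(x^TS_0v)\,\partial_{yz}\kappa.\tag{8}$$
The first term vanishes when $x\in V$. Given $y\in V$, choose a nonzero $x\in V$ with $x^TS_0y=0$. For every $z$,
$$(x^TS_0x)\,\partial_{yz}\kappa=\rho(x,x,y,z)=\rho(x,y,x,z)=(x^TS_0y)\,\partial_{xz}\kappa=0.$$
So $\partial_{yz}\kappa=0$ whenever $y\in V$, and $\rho$ vanishes whenever three of its arguments lie in $V$. Now (8), with $z=y\in V$ and $x$ arbitrary, shows that $\partial_{yy}v\in V$. Consequently, both $\kappa$ and $V$ are constant along solutions of $\dot Q=y(Q)y(Q)^T$, for any smooth section $y$ of $V$.

Fix $Q_0$ and a nonzero $y_0\in V(Q_0)$, and let $y(Q)$ be the orthogonal projection of $y_0$ on $V(Q)$. Since $V$ is constant along the solution starting at $Q_0$, that solution is the line $Q_0+ty_0y_0^T$. With $\zeta=(y_0^TY)^2$, it follows that for small $t>0$,
$$\mathbb E\big[\zeta\,e^{-Y^TQ_0Y-t\zeta}\big]=\kappa(Q_0)\,\mathbb E\left[\frac{\zeta}{Y^TQ_0Y+t\zeta}\right].$$
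Both sides are real analytic in $t>0$, so the identity holds for all $t>0$. Multiply by $t$ and let $t\to\infty$. The left side tends to zero, and the right side tends to $\kappa(Q_0)\mathbb P(\zeta>0)>0$. This contradiction proves Step 1.

*Step 2: $\beta$ is constant.*

Differentiating (7) gives
$$x^TS_i\,\partial_{yz}\beta=\tau_i(x,y,z):=\mathbb E\big[w_i'(Y^TQY)(W-\beta^TY)(x^TY)(y^TY)(z^TY)\big].$$
The forms $\tau_0$ and $\tau_1$ are symmetric in their three arguments. Take $Q$ at which $S_0^{-1}S_1$ has distinct eigenvalues $\kappa_j$, with eigenvectors $v_j$. Then $\tau_1(v_j,\cdot,\cdot)=\kappa_j\tau_0(v_j,\cdot,\cdot)$, and symmetry yields
$$(\kappa_j-\kappa_k)\,\tau_0(v_j,v_k,v_l)=0.$$
So $\tau_0(v_j,v_k,v_l)=0$ unless $j=k=l$.

Write $Q=\sum_{k,l}q_{kl}v_kv_l^T$, where $q_{jj}>0$ by positive definiteness. By homogeneity, the derivative of $\beta$ in the direction $Q$ vanishes. Hence
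$$0=\sum_{k,l}q_{kl}\,\tau_0(v_j,v_k,v_l)=q_{jj}\,\tau_0(v_j,v_j,v_j).$$
Thus $\tau_0=0$, and the derivative of $\beta$ vanishes at $Q$. By Step 1 and continuity, $\beta$ is constant.

*Step 3: conclusion.*

Let $u=u_0-B\beta$. By (7), equation (4) holds with this $u$ at every $BM$ with $M$ invertible. In particular, $\mathbb E[X_uYe^{-Y^TQY}]=0$ for all $Q$.

By the Stone–Weierstrass theorem, the functions $e^{-y^TQy}$ span a dense subspace of the even continuous functions vanishing at infinity. Since $X_uYe^{-|Y|^2}$ is integrable, $\mathbb E[X_uYG(Y)]=0$ for every even continuous $G$ with compact support. For $F$ as in (6) we have $\partial_jF=\sum_ky_kG_{jk}$, where $G_{jk}=y_k\partial_jF/|y|^2$ is even. This proves (6) for $B$. Replacing $F$ by $F\circ M^T$ proves it for $BM$. □

The characterizations by linear regression quoted in the Introduction do not apply at this point, since $X$ may have no mean and (6) holds only almost everywhere. We integrate (6) along a loop of hyperplanes instead. Transporting one section onto another is an idea familiar from work on Banach's isometric subspace problem; see Ivanov *et al.* (2023) and the references there.

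**Lemma 3.3.** *If the conclusion of Lemma 3.2 holds, then $X^s$ is elliptical.*

PROOF. For an orthonormal basis $o_1,\dots,o_n$ and $0\le\theta\le\pi$, put
$$O_\theta=(o_1,\dots,o_{r-1},\ \cos\theta\,o_r+\sin\theta\,o_n),\qquad\nu_\theta=-\sin\theta\,o_r+\cos\theta\,o_n,\qquad Y_\theta=O_\theta^TX.$$
Since $r\ge2$, the function $\mathcal I$ has finite mean over uniformly distributed orthonormal frames. So for almost every basis, $\int_0^\pi\mathcal I(O_\theta)\,d\theta<\infty$, and Lemma 3.2 applies to the range of $O_\theta$ for almost every $\theta$. Fix such a basis.

Normalize the vector given by Lemma 3.2 as $u_\theta=\nu_\theta-O_\theta\beta_\theta$. By (4),
$$\beta_\theta=\big(\mathbb E[Y_\theta Y_\theta^T/|Y_\theta|^2]\big)^{-1}\,\mathbb E[X_{\nu_\theta}Y_\theta/|Y_\theta|^2].$$
The matrix being inverted dominates $O_\theta^T\,\mathbb E[XX^T/|X|^2]\,O_\theta$, which is uniformly positive definite. Thus $|\beta_\theta|$ is at most a constant times $\mathcal I(O_\theta)$, and it is integrable in $\theta$.

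Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$, and let $M_\theta$ be the absolutely continuous solution of
$$\dot M_\theta=-\beta_\theta e_r^TM_\theta,\qquad M_0=I_r.$$
It has positive determinant and fixes $e_1,\dots,e_{r-1}$. The matrix $B_\theta=O_\theta M_\theta$ satisfies $\dot B_\theta=u_\theta e_r^TM_\theta$. Hence, for $F$ as in (6),
$$\frac{d}{d\theta}F(B_\theta^TX)=X_{u_\theta}\,e_r^TM_\theta\nabla F(B_\theta^TX).$$
Where this is nonzero, $|Y_\theta|$ is bounded above and below. It is therefore dominated by a constant times $|X|/|Y_\theta|+|\beta_\theta|$, which is jointly integrable. By (6), its expectation vanishes for almost every $\theta$. Fubini's theorem gives $\mathbb EF(B_\pi^TX)=\mathbb EF(B_0^TX)$ for all such $F$, so $B_\pi^TX^s\sim B_0^TX^s$.

Now $B_\pi=B_0R$, where $R=\operatorname{diag}(1,\dots,1,-1)M_\pi$ fixes $e_1,\dots,e_{r-1}$ and has negative determinant. For a hyperplane $E$, let $G_E$ be the group of invertible linear maps $L$ of $E$ such that $X^s_{La}\sim X^s_a$ for all $a\in E$. We have shown that, for almost every $E$ and almost every hyperplane $E'$ of $E$, the group $G_E$ contains a map other than the identity that fixes $E'$ pointwise.

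By (1), $G_E$ is compact, so it preserves an inner product on $E$. The map just found must then be the orthogonal reflection in $E'$. Being closed, $G_E$ contains all reflections and is the full orthogonal group. So the marginal of $X^s$ on almost every hyperplane is elliptical, and Lemma 2.2 applies. □

PROOF OF THEOREM 3.1. The implication (a)⇒(b) was recalled in Section 2.

Assume (b), and let $Z=TX$ be full in $\mathbb R^{q+1}$. By Lemma 2.1 it has a projection-optimal subspace $\mathcal L$, which clearly maximizes the second criterion in (2). For the first criterion we use a truncation as in Simons (1977). Conditioning on $Z\ne0$ preserves the optimality of $\mathcal L$. Let $\mathcal L'$ be a competitor at which the criterion is finite, and put
$$U=\log|\pi(Z,\mathcal L)|,\qquad U'=\log|\pi(Z,\mathcal L')|.$$
Then $(U-U')^+\le\log|Z|-U'$ is integrable. If $\chi_k$ denotes truncation to $[-k,k]$, then $\mathbb E[\chi_k(U)-\chi_k(U')]\ge0$. The positive and negative parts of this difference increase to those of $U-U'$. Hence $\mathbb E(U-U')\ge0$, and (c) follows.

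Assume (c). Apply Lemmas 3.1–3.3, with $r=q$, to any full image $TX$ in $\mathbb R^{q+1}$ conditioned to be nonzero. Restoring the atom at the origin preserves ellipticity, so $TX^s$ is elliptical. Any two vectors of $\mathcal H_X$ lie in a $(q+1)$-dimensional subspace of $\mathcal H_X$, so Lemma 2.2 gives (a). □

**Remark 3.1.** When $d=\infty$, Theorem 3.1 can be combined with Proposition 2.1 of Boente *et al.* (2014). A symmetric $X$ has $(H_q)$ for some $q\ge2$ if and only if $X\sim SV$, with $V$ centered Gaussian and $S\ge0$ independent of $V$.

### 3.2. Stochastically shortest residuals

The proof of Lemma 3.1 relies on the fact that a subharmonic function can be touched from above at almost every point. Minimizers behave differently, since they may all lie in a null set. For this reason, the converse for residuals is proved under one of two side conditions. The second requires no moments, and it covers all full symmetric stable laws.

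**Theorem 3.2.** *Let $q$ be an integer with $1\le q\le d-2$. Assume that either*

*(i) $\mathbb E|X_a|<\infty$ for all $a$, or*

*(ii) for all linearly independent $a,b\in\mathcal H_X$, the pair $(X_a,X_b)$ has a density that is continuous at the origin.*

*Then $X$ has $(P_q)$ if and only if $X^s$ is elliptical.*

PROOF. Sufficiency was recalled in Section 2. For necessity, Lemmas 2.1 and 2.2 allow us to assume that $X$ is full in $\mathbb R^n$, with $n=q+2$.

We first pass to a regression problem. Let $C$ be a $2\times n$ matrix of rank two. Call $B\in\mathbb R^{n\times2}$ *feasible* if $CB=I_2$. Call it a *solution at $C$* if, in addition, $|B^TX|\le_s|B'^TX|$ for all feasible $B'$.

A solution always exists. Let $B_m$ be a stochastic minimizer on $\mathcal S_{K_m}$, where $K_m=C^TC+m^{-1}I_n$. For feasible $B'$, the matrix $B'(I_2+m^{-1}B'^TB')^{-1/2}$ lies in $\mathcal S_{K_m}$, and so $|B_m^TX|\le_s|B'^TX|$. By (1), the sequence $B_m$ has a limit point $B_\infty$. The matrix $CB_\infty$ is orthogonal, and $B_\infty(CB_\infty)^{-1}$ is a solution.

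*Case (i).* The function $g(B)=\mathbb E(1+|B^TX|^2)^{1/2}$ is strictly convex and differentiable. Given $B$ of rank two, let
$$Y=B^TX,\qquad D=\mathbb E[(1+|Y|^2)^{-1/2}\,YX^T],\qquad C=(DB)^{-1}D.$$
Then $B$ is feasible, and the derivative $H\mapsto\operatorname{tr}(DH)$ of $g$ at $B$ vanishes when $CH=0$. So $B$ is the unique feasible minimizer of $g$, and it must be the solution at $C$.

It therefore minimizes every nondecreasing loss. Differentiating, we obtain $\mathbb E[w(|Y|^2)X_uY]=0$ for all $u\in\ker C$ and all nonnegative $w\in C_c(0,\infty)$.

The kernel of $C$ has codimension two, so it meets every three-dimensional subspace nontrivially. Consider a three-dimensional marginal of $X$, conditioned to be nonzero. By dominated convergence, it satisfies (4) at every rank-two matrix where $\mathcal I$ is finite. Lemmas 3.2, 3.3 and 2.2 now show that $X^s$ is elliptical.

*Case (ii).* For $B$ of rank two, let $p(B)$ be the density of $B^TX$ at the origin, so that $p(BM)=p(B)/|\det M|$. Considering small discs, we see that a solution at $C$ maximizes $p$ over the feasible matrices. The maximum equals
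$$J(C)=\sup\{p(B)\,|\det CB|:\operatorname{rank}B=2\}.$$

This value is positive. To see it, let $B_0$ be feasible, let the columns of $N$ be a basis of $\ker C$, and let $\Xi$ be a $q\times2$ standard Gaussian matrix independent of $X$. The matrix $B=B_0+N\Xi$ is feasible. Given $X$, the vector $B^TX$ is normal with covariance $|N^TX|^2I_2$. Hence $\liminf_{t\to0}t^{-2}\mathbb P(|B^TX|\le t)>0$, and the same must hold for a solution.

Since $J$ is finite at the coordinate projections, the products of $p(B)$ with the $2\times2$ minors of $B$ are bounded. By the Cauchy–Binet formula, $J$ is locally Lipschitz.

Let $C$ be a point where $J$ is differentiable, and let $B$ be a feasible maximizer of $p$. We have $J(C')\ge J(C)|\det C'B|$, with equality at $C'=C$. So the gradient of $\log J$ at $C$ is $B^T$, and the maximizer is unique. For every invertible $M$, the unique maximizer of $p$ at $M^{-1}C$ is then $BM$, which must be the solution there. Thus
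$$|M^TB^TX|\le_s|M^TB'^TX|\qquad\text{whenever }CB'=I_2 .$$

Given $a$ with $\theta=Ca\ne0$, choose a feasible $B'$ with $B'\theta=a$, and let $M$ tend to the matrix with columns $\theta$ and $0$. The projection $\Pi=BC$ then satisfies
$$|X_{\Pi a}|\le_s|X_a|\qquad\text{for all }a,\tag{9}$$
the case $Ca=0$ being trivial. By (1), the projections satisfying (9) form a bounded set. Taking limits, we find that every $q$-dimensional subspace is the kernel of such a projection.

The set $\{a:|X_a|\le_s|X|\}$ is symmetric and bounded, and it contains the unit ball. Its closed convex hull is the unit ball of a norm for which all these projections are contractions. Their transposes are norm-one projections on all two-dimensional subspaces of the dual space. By Theorem A.1 the norm is Euclidean. So (9) holds for every rank-two projection that is orthogonal for this norm.

Let $a,b$ be unit vectors for this norm, at angle $\alpha$. Projecting on a plane that contains $b$ and is orthogonal to $a-(\cos\alpha)b$ gives $|\cos\alpha|\,|X_b|\le_s|X_a|$. Dividing the arc from $a$ to $b$ into $m$ equal parts gives $\cos^m(\alpha/m)|X_b|\le_s|X_a|$. Letting $m\to\infty$ and exchanging $a$ and $b$, we obtain $|X_a|\sim|X_b|$. Hence $X^s$ is elliptical. □

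We do not know whether Theorem 3.2 remains true when both (i) and (ii) fail.

## 4. Applications and general comments

Theorem 3.1 determines how far the usual model for robust principal components can be enlarged. Consider a class of symmetric laws with $d\ge3$ that is closed under invertible linear maps. If every member has a principal plane that is optimal for all increasing functions of the projected length, then every member is elliptical. For any other symmetric law with $d\ge3$, the two criteria (2) have disjoint sets of optimal planes in some three-dimensional image.

The results also clarify two suggestions made by Boente *et al.* (2014) for checking ellipticity. One is to test whether univariate projections agree up to location and scale. The other is to compare estimates of the principal components, such as the projection-pursuit estimates of Bali *et al.* (2011). For a symmetric pseudo-isotropic law, all projections agree up to scale, and every scale functional of $X_a$ is a multiple of $c(a)$. So neither univariate projections nor the targets of projection pursuit can separate the stable laws of Remark 2.1 from elliptical ones. By Theorem 3.1(c), comparing principal planes instead leaves no symmetric alternative with $d\ge3$ undetected at the population level.

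One may ask whether the coordinates that reveal the disagreement are exceptional. For light-tailed laws they are typical. The proof of the next result is in the Appendix. It uses polynomial zero sets, in the manner of the random projection theorem of Cuesta-Albertos *et al.* (2007).

**Proposition 4.1.** *Let $d\ge3$ and $\mathbb Ee^{\delta\|X\|}<\infty$ for some $\delta>0$, and suppose that $X^s$ is not elliptical. Let $\gamma$ be a centered Gaussian measure on $\mathcal H$ with injective covariance operator. Then, for $\gamma^3$-almost every $(h_1,h_2,h_3)$, the vector $(X_{h_1},X_{h_2},X_{h_3})$ has no projection-optimal plane and no residual-optimal line.*

All of these statements concern distributions. We have not studied the calibration or the power of tests based on sample versions of (2), nor the effect of estimating the center.

## A. Appendix

The first result is due to Kakutani (1939); see also Ivanov *et al.* (2023).

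**Theorem A.1.** *Let a real normed space have finite dimension at least three. If every two-dimensional subspace is the range of a linear projection of norm one, then the norm is Euclidean.*

We also use a differentiability theorem that goes back to Calderón and Zygmund (1961); see Alberti *et al.* (2014) for the case of measures. Suppose that the distributional Laplacian of $f\in L^1_{loc}(\mathbb R^N)$ is a locally finite measure. Then, for almost every $x$, there is a polynomial $P_x$ of degree at most two such that the average of $|f-P_x|$ over the ball of radius $t$ about $x$ is $o(t^2)$. The following consequence is standard.

**Proposition A.1.** *Let $f\not\equiv-\infty$ be subharmonic on $\mathbb R^N$, with weak gradient $\nabla f$. For almost every $x$,*
$$f(x+h)\le f(x)+\nabla f(x)^Th+O(|h|^2)\qquad\text{as }h\to0.$$

PROOF. The Laplacian of $f$ is a positive measure, so $P_x$ exists almost everywhere. Also $f\in W^{1,1}_{loc}$, so $f$ is almost everywhere differentiable in the $L^1$ sense, with derivative $\nabla f$ (Evans and Gariepy, 1992, Chapter 6). Hence $P_x(x)=f(x)$ and $\nabla P_x(x)=\nabla f(x)$ for almost every $x$.

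By the sub-mean value inequality, $f(x+h)$ is at most the average of $f$ over the ball of radius $|h|$ about $x+h$. This ball lies within distance $2|h|$ of $x$, so the average equals $P_x(x+h)+O(|h|^2)$. □

PROOF OF PROPOSITION 4.1. Let $h=(h_1,h_2,h_3)$, $Z=(X_{h_1},X_{h_2},X_{h_3})^T$ and $\Sigma=\mathbb EZZ^T$. For a unit vector $u$, put
$$Y=Z-Z_uu,\qquad m_j(u)=\mathbb E\big[|Y|^{2j}Z_uY\big].$$
Suppose that $u^\perp$ is projection-optimal or that $u$ spans a residual-optimal line. Then $u$ is a critical point of $\mathbb E|Y|^{2j+2}$, so $m_j(u)=0$ for all $j\ge0$. For $j=0$, this says that $u$ is an eigenvector of $\Sigma$.

The discriminant $\Delta$ of the characteristic polynomial of $\Sigma$ is a nonzero continuous polynomial in $h$. When $\Delta\ne0$, let $u_1,u_2,u_3$ be unit eigenvectors with eigenvalues $\lambda_i$, and set
$$R_k=\prod_{i=1}^3\sum_{j\le k}|m_j(u_i)|^2.$$
Each $|m_j(u_i)|^2$ is a polynomial in the moments of $Z$ and in
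$$u_iu_i^T=\prod_{l\ne i}\frac{\Sigma-\lambda_lI}{\lambda_i-\lambda_l}.$$
Since $R_k$ is symmetric in the eigenvalues, $p_k=\Delta^{N}R_k$ is a continuous polynomial in $h$ for $N=N(k)$ large enough.

A nonzero continuous polynomial vanishes only on a $\gamma^3$-null set. Indeed, the Cameron–Martin space is dense, so it contains a direction in which the leading homogeneous part is nonzero, and we may condition on the lines in that direction. Therefore, if the proposition fails, every $p_k$ vanishes identically.

Assume this, and replace $X$ by any of its full three-dimensional images. Write $\Gamma=\mathbb EXX^T$, and let $Z=AX$, with $A$ in a small ball of invertible matrices on which $\Delta\ne0$. For each $A$, one of the three eigenvectors satisfies $m_j=0$ for all $j$. By Baire's theorem, the same eigenvector branch does so for all $A$ in an open set.

Fix $A$ in this set, let $u$ be that eigenvector, and let $O$ be an orthonormal frame of $u^\perp$. Put $(B_0,b_0)=A^T(O,u)$, so that $B_0^T\Gamma b_0=0$. Every pair $(B,b)$ near $(B_0,b_0)$ with $B^T\Gamma b=0$ equals $A'^T(O,u)$ for some $A'$ near $A$, and $u$ is again the eigenvector of that branch. Hence
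$$\mathbb E\big[|B^TX|^{2j}\,X_b\,B^TX\big]=0$$
for an open set of matrices $B=(a,a')$, where we may take $b=\Gamma a\times\Gamma a'$. This identity is polynomial in $B$, so it holds for all $B$.

Replace $a'$ by $ta'$, divide by $t$, and let $t\to0$. We obtain $\mathbb E[X_a^{2j+1}X_b]=0$ whenever $b^T\Gamma a=0$. So all even moments of $X_a$ are constant on the ellipsoid $a^T\Gamma a=1$. They determine the law of $X^s_a$, by the exponential moment condition. Thus every full three-dimensional image of $X^s$ is elliptical. By Lemma 2.2, this contradicts the hypothesis. □

## References

[1] Alberti, G., Bianchini, S. and Crippa, G. (2014). On the $L^p$-differentiability of certain classes of functions. *Revista Matemática Iberoamericana*, **30**, 349–367.

[2] Bali, J. L. and Boente, G. (2009). Principal points and elliptical distributions from the multivariate setting to the functional case. *Statistics and Probability Letters*, **79**, 1858–1865.

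[3] Bali, J. L., Boente, G., Tyler, D. E. and Wang, J.-L. (2011). Robust functional principal components: a projection-pursuit approach. *Annals of Statistics*, **39**, 2852–2882.

[4] Boente, G. (1983). *Robust Methods for Principal Components*. Doctoral thesis, University of Buenos Aires.

[5] Boente, G. and Salibián-Barrera, M. (2015). S-estimators for functional principal component analysis. *Journal of the American Statistical Association*, **110**, 1100–1111.

[6] Boente, G., Salibián Barrera, M. and Tyler, D. E. (2014). A characterization of elliptical distributions and some optimality properties of principal components for functional data. *Journal of Multivariate Analysis*, **131**, 254–264.

[7] Calderón, A. P. and Zygmund, A. (1961). Local properties of solutions of elliptic partial differential equations. *Studia Mathematica*, **20**, 171–225.

[8] Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability*, **20**, 201–209.

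[9] Eaton, M. L. (1981). On the projections of isotropic distributions. *Annals of Statistics*, **9**, 391–400.

[10] Eaton, M. L. (1986). A characterization of spherical distributions. *Journal of Multivariate Analysis*, **20**, 272–276.

[11] Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press, Boca Raton.

[12] Hardin, C. D. (1982). On the linearity of regression. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **61**, 293–302.

[13] Hotelling, H. (1933). Analysis of a complex of statistical variables into principal components. *Journal of Educational Psychology*, **24**, 417–441, 498–520.

[14] Ivanov, S., Mamaev, D. and Nordskova, A. (2023). Local Blaschke–Kakutani ellipsoid characterization and Banach's isometric subspaces problem. arXiv:2311.12231.

[15] Kakutani, S. (1939). Some characterizations of Euclidean space. *Japanese Journal of Mathematics*, **16**, 93–97.

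[16] Koldobsky, A. (2009). Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433.

[17] Maronna, R. (2005). Principal components and orthogonal regression based on robust scales. *Technometrics*, **47**, 264–273.

[18] Misiewicz, J. K. (1996). Substable and pseudo-isotropic processes: connections with the geometry of subspaces of $L_\alpha$-spaces. *Dissertationes Mathematicae*, **358**.

[19] Pearson, K. (1901). On lines and planes of closest fit to systems of points in space. *Philosophical Magazine*, **2**, 559–572.

[20] Simons, G. (1977). An unexpected expectation. *Annals of Probability*, **5**, 157–158.

[21] Tyler, D. E., Critchley, F., Dümbgen, L. and Oja, H. (2009). Invariant co-ordinate selection (with discussion). *Journal of the Royal Statistical Society, Series B*, **71**, 549–592.

[22] Vershik, A. M. (1964). Some characteristic properties of Gaussian stochastic processes. *Theory of Probability and its Applications*, **9**, 353–356.

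[23] Virta, J., Radojicic, U. and Voutilainen, M. (2025). New M-estimator of the leading principal component. arXiv:2510.02799.
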